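\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\PN}{\widetilde{\mathbb P}_N}
\newcommand{\sN}{\mathsf N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lo}{L_{\rm out}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}
\title{\bf Prediction-Powered Model Averaging: A Sharp Threshold for Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction-powered unified model averaging (PUMA), due to Xu, Yan and Zhang, combines $S_1$ linear models, $S_2$ power tuning parameters and $S_3$ machine learning algorithms by a Mallows criterion. The available guarantees require the oracle risk $\xi$ to dominate a power of $S_1S_2S_3$ or of the labeled sample size $n$. Under moment conditions, and with $O(\sqrt n)$ regressors, we prove that PUMA is asymptotically optimal in and out of sample once $\xi$ dominates $S_1(1+\log S_3)$. For nested models, $\min(S_1,\log n)(1+\log S_3)$ suffices. Neither threshold involves $S_2$, and both are sharp. We also consider the more demanding excess prediction loss. Here PUMA can discard a perfect machine learning predictor and miss the oracle by an arbitrarily large factor. A corrected criterion attains the oracle excess loss over nested models.
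\end{abstract}

\section{Introduction}

When outcomes are scarce and covariates are plentiful, a pre-trained machine learning (ML) algorithm can supply pseudo-labels for an interpretable linear regression. The analyst must then choose the regressors, the algorithm, and a power tuning parameter that sets the influence of the pseudo-labels. The PUMA method of \citet{xu2026} averages over all $M=S_1S_2S_3$ combinations of these choices.

Their main theorem states that the loss of PUMA is asymptotically that of the best weighted average. It assumes errors with $4G$ moments, for a fixed integer $G$, and
\begin{equation}\label{old}
M\xi^{-2G}\sum_{m=1}^M R_m^G\pto0 ,
\end{equation}
where $R_m$ is the unnormalized risk of strategy $m$ and $\xi$ is the smallest risk of a weighted average. Three issues remain.

\begin{itemize}
\item {\bf The number of strategies:} Since $R_m\ge\xi$, condition \eqref{old} forces $\xi\gg M^{2/G}$. A finer tuning grid or a larger library of algorithms can therefore void the guarantee.
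\item {\bf The accuracy of the models:} If a single strategy has risk of order $n$, then \eqref{old} forces $\xi\gg\sqrt n$. This excludes any list that also contains an accurate model with $O(\sqrt n)$ regressors.
\item {\bf The value of unlabeled data:} The approximation error of the full linear model is common to all strategies. When it dominates the loss, a loss ratio tending to one does not show that the pseudo-labels have been used well.
\end{itemize}

We address the first two issues by finding the order of $\xi$ that PUMA needs, and the third by studying the loss in excess of the common approximation error.

\subsection{Related Work}

{\bf\noindent Semi-supervised learning:} \citet{chakrabortty2018} and \citet{azriel2022} showed that unlabeled covariates improve on least squares in misspecified linear models. \citet{yuval2022} studied the consequences for prediction. These gains concern the estimation error, which is why we examine it separately.

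{\bf\noindent Prediction-powered inference:} The framework is due to \citet{ppi}, and the candidates of PUMA are the PPI++ estimators of \citet{ppipp}. \citet{shan2025} combine several black-box predictions. \citet{su2026} use an independent validation sample to compete with the best single calibrated estimator in a list. Our benchmark is the best convex combination of models, tuning parameters and algorithms, without sample splitting.

{\bf\noindent Model averaging:} Mallows averaging was introduced by \citet{hansen2007}, and \eqref{old} goes back to \citet{wan2010}. For least squares candidates and four error moments, \citet{zhang2021} and \citet{peng2025} obtained optimality when $\xi\gg M^2$. For nested least squares candidates and sub-Gaussian errors, \citet{pengliyang} need only $\xi\gg(\log n)^3$. These results concern projections, whereas PPI++ fits are affine estimators whose intercepts depend on the algorithm.

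The strongest result we know for general affine estimators is that of \citet{peng2026}, which builds on \citet{bellec2018}. For sub-Gaussian errors with known variance, Mallows averaging exceeds the oracle loss by $O_p(M)$. For $M>\sqrt n$ and bounded means and intercepts, the bound becomes $O_p(\{n\log(eM/\sqrt n)\}^{1/2})$. These rates are minimax over affine families, so a weaker condition has to come from the structure of the PPI++ family. That a one-parameter family can be tuned at no cost is known for ordered smoothers \citep{bellecyang}. The PPI++ smoothers, however, need not commute or be ordered.

\subsection{Our Contributions}

Let $h=1+\log S_3$ and
\begin{equation}\label{H}
H=Jh,\qquad J=\begin{cases}\min(S_1,\log n)&\text{if the models are nested},\\ S_1&\text{otherwise}.\end{cases}
\end{equation}

\begin{itemize}
\item We replace \eqref{old} by $H/\xi\pto0$, both in sample and out of sample. The errors need four moments, and their variance may be unknown. We always have $H\le M$. With $\sqrt n$ nested models and $n$ algorithms, we need $\xi\gg(\log n)^2$, while the bound of \citet{peng2026} needs at least $\xi\gg\sqrt{n\log n}$.
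\item We show that both cases of \eqref{H} are sharp. Optimality can fail when $\xi$ is an arbitrarily large constant multiple of $H$.
\item We show that the excess loss of PUMA can be an arbitrarily large multiple of the oracle's. For nested models, we give a new penalty that attains the oracle excess loss.
\end{itemize}

These gains rely on the random sampling of the covariates. We impose moment conditions on them and on the predictions, and we assume $O(\sqrt n)$ regressors even when the variance is known.

\subsection{Organization}

Section \ref{sec:method} defines the estimators and criteria. Section \ref{sec:opt} gives the optimality theorems, Section \ref{sec:sharp} their sharpness, and Section \ref{sec:excess} the results on excess loss. Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Methodology}\label{sec:method}

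\subsection{Framework and Objective}

There are $n$ labeled and $N$ unlabeled units, all independent and identically distributed. Unit $i$ has covariates $X_i^*$, not necessarily all observed, and
\[
Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\E(Y_i\mid X_i^*),\qquad \E(\epsilon_i^2\mid X_i^*)=\sigma^2 .
\]
The subvector $X_i\in\mathbb R^q$ collects the observed covariates that enter at least one linear model. We assume that $Q=\E(X_iX_i^\T)$ is nonsingular, and put
\[
\theta^\star=Q^{-1}\E(X_iY_i),\qquad \delta_i=\mu_i-X_i^\T\theta^\star,\qquad \Delta^2=\E\delta_i^2 .
\]
The algorithms $f_1,\dots,f_{S_3}$ are nonrandom functions of the observed covariates, including any outside $X_i$. Everything except $\sigma^2>0$ may depend on $n$. The aim is to predict as well as the best average of the following candidates.

\subsection{Candidate Strategies and Estimation}

There are $S_1$ distinct nonrandom models. Model $s$ has $k_s\ge1$ regressors, chosen by a $q\times k_s$ selection matrix $\Pi_s$. The tuning set $\Lambda\subset[0,1]$ has $S_2$ elements. Let $\mathbf X,\wt{\mathbf X}$ be the labeled and unlabeled design matrices, and let $\mathbf f_j,\wt{\mathbf f}_j$ be the corresponding vectors of predictions. Strategy $m=(s,\lambda,j)$ gives the PPI++ estimator
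\begin{align*}
\wh\theta_m&=\Pi_s\Psi_m^{-1}\Pi_s^\T\Big\{\mathbf X^\T\mathbf Y+\lambda\Big(\frac nN\wt{\mathbf X}^\T\wt{\mathbf f}_j-\mathbf X^\T\mathbf f_j\Big)\Big\},\\
\Psi_m&=\Pi_s^\T\Big\{(1-\lambda)\mathbf X^\T\mathbf X+\lambda\frac nN\wt{\mathbf X}^\T\wt{\mathbf X}\Big\}\Pi_s ,
\end{align*}
with smoother matrix $P^{(m)}=\mathbf X\Pi_s\Psi_m^{-1}\Pi_s^\T\mathbf X^\T$. Under our conditions all these inverses exist with probability tending to one.

For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put $\wh\theta(w)=\sum_mw_m\wh\theta_m$ and $P(w)=\sum_mw_mP^{(m)}$. The in-sample, excess and out-of-sample losses are
\begin{gather*}
L(w)=\|\mathbf X\wh\theta(w)-\boldsymbol\mu\|^2,\qquad
\cE(w)=n\|Q^{1/2}\{\wh\theta(w)-\theta^\star\}\|^2,\\
\Lo(w)=n\,\E\big[\{X_{\rm new}^\T\wh\theta(w)-\mu_{\rm new}\}^2\mid\text{data}\big]=n\Delta^2+\cE(w).
\end{gather*}
Their minima over $\mathcal W$ are $L^*$, $\cE^*$ and $\Lo^*$. Let $\mathbb X^*$ denote the covariates of all $n+N$ units. We write $R(w)=\E\{L(w)\mid\mathbb X^*\}$ and $\xi=\min_wR(w)$, and $R_m$ is the value of $R$ at the $m$th vertex.

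\subsection{Weight Selection Criteria}

The PUMA weights $\wt w$ and $\wh w$ are any minimizers over $\mathcal W$ of, respectively,
\[
C(w)=\|\mathbf Y-\mathbf X\wh\theta(w)\|^2+2\sigma^2\tr P(w),\qquad
\wh C(w)=\|\mathbf Y-\mathbf X\wh\theta(w)\|^2+2\wh\sigma^2\tr P(w).
\]
Here $\wh\sigma^2=\sum_{i\le n}\wh e_i^{\,2}/(n-q)$, and the $\wh e_i$ are the residuals of least squares on all $q$ regressors. This is the variance estimator of \citet{xu2026} when the largest model contains the others.

For the excess loss we propose any minimizer $w^\dagger$ over $\mathcal W$ of
\begin{equation}\label{Cdag}
\begin{gathered}
C^\dagger(w)=\|\mathbf Y-\mathbf X\wh\theta(w)\|^2+2\sum_mw_m\wh p_m,\\
\wh p_m=\sum_{i=1}^nP^{(m)}_{ii}\,\wh e_i\,\big\{Y_i-\lambda f_{ji}-(1-\lambda)X_i^\T\wh\theta_m\big\},
\end{gathered}
\end{equation}
where $f_{ji}$ is the prediction of algorithm $j$ for unit $i$.

\begin{rem}
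Minimizing $C^\dagger$ is again a convex quadratic program. Its penalty is of the type of \citet{takeuchi1976} and \citet{konishi1996}; see also \citet{rosset2020}. Unlike $\tr P^{(m)}$, it depends on the algorithm, and it falls when $\lambda f_j$ explains part of the linear model's residual.
\end{rem}

\section{Theoretical Guarantees}

Limits are taken as $n\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. The squared bias of model $s$ is $B_s=n\min_t\|Q^{1/2}(\Pi_st-\theta^\star)\|^2$. For very long lists of non-nested models we use a second threshold,
\[
H'=\{\bar h(\bar R+\bar h)\}^{1/2},\qquad \bar h=1+\log(S_1S_3),\qquad \bar R=q+\max_sB_s .
\]

\subsection{Asymptotic Optimality}\label{sec:opt}

In the following conditions, $C_0$ is a constant.

\begin{con}\label{c1}
$\E(\epsilon_i^4\mid X_i^*)\le C_0$ almost surely.
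\end{con}

\begin{con}\label{c2}
(i) $\E(u^\T Q^{-1/2}X_i)^8\le C_0$ for all unit vectors $u$; (ii) $\E\mu_i^8\le C_0$ and $\E\max_jf_{ji}^8\le C_0$.
\end{con}

\begin{con}\label{c3}
$q^2=O(n)$ and $n=O(N)$.
\end{con}

Condition \ref{c1} is the weakest case, $G=1$, of the error condition of \citet{xu2026}. Condition \ref{c2} takes the place of their bounds on the sample eigenvalues and on $\E\mu_i^4$. It allows an ill-conditioned $Q$, and it asks nothing about the accuracy of the algorithms. The first part of Condition \ref{c3} is their dimension restriction for an estimated variance, when the largest model contains the others.

\begin{thm}\label{t1}
Under Conditions \ref{c1}--\ref{c3},
\begin{align}
\sqrt{L(\wt w)}&\le\sqrt{L^*}+O_p(\sqrt H),\label{t1a}\\
\sqrt{L(\wh w)}&\le\{1+O_p(\sqrt{q/n})\}\sqrt{L^*}+O_p(\sqrt H).\label{t1b}
\end{align}
If moreover $H/\xi\pto0$, then
\[
L(\wt w)/L^*\pto1\qquad\text{and}\qquad L(\wh w)/L^*\pto1 .
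\]
All these statements also hold with $H'$ in place of $H$.
\end{thm}

The tuning grid may thus be arbitrarily fine. For nested models, $\log S_3$ may be any $o_p(\xi/\log n)$, provided that $\xi\gg\log n$. The next result shows that \eqref{old} is covered for every $G$, although we use only four error moments.

\begin{prop}\label{p1}
Suppose that Conditions \ref{c1}--\ref{c3} hold and that the largest model contains the others. If \eqref{old} holds for some fixed $G\ge1$, then $H'/\xi\pto0$.
\end{prop}

Prediction for a new unit needs no further assumption.

\begin{thm}\label{t2}
Under Conditions \ref{c1}--\ref{c3}, if $H/\xi\pto0$ or $H'/\xi\pto0$, then
\[
\Lo(\wt w)/\Lo^*\pto1\qquad\text{and}\qquad\Lo(\wh w)/\Lo^*\pto1 .
\]
If also $\Lo(\wh w)/\inf_w\E\Lo(w)$ is well defined and uniformly integrable, then its expectation is at most $1+o(1)$, and likewise for $\wt w$.
\end{thm}

For comparison, the out-of-sample theorem of \citet{xu2026} assumes, besides \eqref{old} and uniform integrability, that $\E\xi\gg\sqrt n\,M\max_sk_s^2$.

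\subsection{Sharpness}\label{sec:sharp}

\begin{thm}\label{t3}
Fix $\tau>0$, and let $S_1\ge2$, $S_3\ge1$ and $\Lambda\supseteq\{0,1\}$ be given for each $n$. Suppose that $H\to\infty$, where either
\begin{itemize}
\item[(a)] $H=S_1h$ and $S_1^3h=o(\sqrt n)$, or
\item[(b)] $H=\min(S_1,\log n)h$ and $S_1+h\le n^{1/4}$.
\end{itemize}
Then there are a data generating process, $S_1$ models, nested in case (b), and $S_3$ prediction functions bounded by one, such that Conditions \ref{c1}--\ref{c3} hold, $\xi/H\pto\tau$, and
\[
\liminf_{n\to\infty}\Pr\{L(\wh w)\ge(1+c)L^*\}>0\qquad\text{for some }c>0 .
\]
The same is true for $\wt w$, and for $\Lo$ in place of $L$.
\end{thm}

Hence $H/\xi\pto0$ cannot be relaxed to $\xi\ge\tau H$ for any constant $\tau$. The example has Gaussian errors, so higher moments would not help. Its algorithms are pure noise. In each of about $J$ models, the one that fits best by chance lowers the criterion by an amount of order $h$.

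\subsection{Optimality in Excess Loss}\label{sec:excess}

Since $\Lo=n\Delta^2+\cE$, optimality for $\cE$ implies optimality for $\Lo$. PUMA does not have this stronger property.

\begin{prop}\label{p2}
Let $X_i\sim\mathcal N(0,I_q)$, $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and an observed random sign $z_i$ be independent, and let $\mu_i=\Delta z_i$ for a fixed $\Delta>0$. Use the single model with all $q$ regressors, the single algorithm $f_{1i}=\mu_i$, and $\Lambda\supseteq\{0,1\}$. If $q\to\infty$, $q^2=O(n)$ and $n/N\to0$, then
\[
\sum_m\wh w_m\lambda_m\pto0\qquad\text{and}\qquad\cE(\wh w)/\cE^*\pto1+\Delta^2/\sigma^2 ,
\]
where $\lambda_m$ is the tuning parameter of strategy $m$. The same is true for $\wt w$.
\end{prop}

The algorithm here is perfect, yet PUMA gives it no weight in the limit. The Mallows criterion conditions on the labeled covariates, and their sampling variation is exactly what the pseudo-labels remove. Criterion \eqref{Cdag} accounts for that variation.

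\begin{thm}\label{t4}
Suppose that Conditions \ref{c1}--\ref{c3} hold and that the models are nested. Then
\[
\sqrt{\cE(w^\dagger)}\le\{1+O_p(\sqrt{q/n})\}\sqrt{\cE^*}+O_p(\sqrt H).
\]
If moreover $H=o\{\min_s(k_s+B_s)\}$, then $\cE(w^\dagger)/\cE^*\pto1$.
\end{thm}

In the setting of Proposition \ref{p2} we have $H=1$ and $k_1=q\to\infty$, so $w^\dagger$ recovers the whole factor $1+\Delta^2/\sigma^2$.

\section{Discussion}\label{sec:disc}

The three choices that PUMA averages over have different costs. Tuning parameters are free, and algorithms cost a logarithm of their number. Models cost their number in general, and at most $\log n$ when nested.

Several questions remain. Our bounds hold in probability for sampled covariates, so they do not replace the finite-sample, fixed-design inequalities of \citet{peng2026}. Theorem \ref{t3} concerns the PUMA weights, and another rule might have a lower threshold. We have proved Theorem \ref{t4} only for nested models. Finally, we have not treated $q\gg\sqrt n$, or models whose order is chosen from the responses.

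\appendix
\section*{Supplementary Material}

Conditions \ref{c1}--\ref{c3} are in force throughout. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. We write $a\lesssim_pb$ if $a\le O_p(1)b$, with a factor that does not depend on $w$ or $m$. The letters $s,\lambda,j$ denote the components of $m$. For any family $(y_m)$ we put $y(w)=\sum_mw_my_m$. The vectors $g,g'\sim\mathcal N(0,I_q)$ are independent of each other and of the data.

\section{Auxiliary Results}

\subsection{Linearization}

Put $x_i=Q^{-1/2}X_i$, $\vartheta=Q^{1/2}\theta^\star$ and $\beta=\sqrt n\,\vartheta$. Then $\E xx^\T=I$, $\vartheta=\E x\mu$, $\|\vartheta\|\lesssim1$ and $\E\delta^8\lesssim1$. By Minkowski's inequality, $\E\|Dx\|^8\lesssim k^4$ for every orthogonal projection $D$ of rank $k$. In particular,
\begin{equation}\label{maxx}
\max_{i\le n}\|x_i\|^2=O_p(qn^{1/4}).
\end{equation}

Let $\Pn$ and $\PN$ denote averages over the two samples, and put $A=\Pn xx^\T$ and $\wt A=\PN xx^\T$. We use Corollary 2 of \citet{tikhomirov2018}: for $n\ge2q$ independent copies of a centered isotropic vector in $\mathbb R^q$ whose one-dimensional marginals have bounded eighth moments,
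\[
\|A-I\|\lesssim n^{-1}\max_i\|x_i\|^2+\sqrt{q/n}
\]
with probability at least $1-1/q$. Multiplying the $x_i$ by independent signs centers them without changing $A$. Using this bound and \eqref{maxx} along subsequences with $q\to\infty$, and Chebyshev's inequality along those with $q$ bounded, for each of the two samples, gives
\[
\alpha:=\max(\|A-I\|,\|\wt A-I\|)=O_p(\sqrt{q/n})=O_p(q^{-1/2}).
\]
Statements in probability are made on the event $\alpha\le1/2$. Expectations are not restricted to this event.

Let $D_s$ be the orthogonal projection onto the range of $Q^{1/2}\Pi_s$, and let $\pi_s=x^\T D_s\vartheta$. Thus $B_s=\|(I-D_s)\beta\|^2$. For a function $\phi$ of one unit, define
\[
Z(\phi)=\sqrt n(\Pn-\E)(x\phi),\qquad\wt Z(\phi)=\sqrt n(\PN-\E)(x\phi).
\]
Put $e=\epsilon+\delta$, $\eta=Z(\epsilon)$, $\rho=Z(\delta)$ and $\zeta=Z(e)=\eta+\rho$, and note that $\E x\epsilon=\E x\delta=0$.

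Let $K_m$ be the Moore--Penrose inverse of $D_s\{(1-\lambda)A+\lambda\wt A\}D_s$. Then
\begin{equation}\label{K}
\|K_m-D_s\|\le2\alpha,\qquad P^{(m)}_{ii'}=x_i^\T K_mx_{i'}/n,\qquad|\tr P^{(m)}-k_s|\lesssim\alpha k_s .
\end{equation}
The definition of $\wh\theta_m$ gives
\[
Q^{1/2}\wh\theta_m-D_s\vartheta=K_m\big\{\Pn x(Y-\pi_s)+\lambda(\PN-\Pn)x(f_j-\pi_s)\big\}.
\]
Since $D_s\E x(Y-\pi_s)=0$, it follows that
\begin{equation}\label{vm}
\begin{aligned}
v_m&:=\sqrt n\,Q^{1/2}(\wh\theta_m-\theta^\star)=-(I-D_s)\beta+K_m(D_s\eta+c_m),\\
c_m&:=D_sZ\{\mu-\lambda f_j-(1-\lambda)\pi_s\}+\lambda D_s\wt Z(f_j-\pi_s).
\end{aligned}
\end{equation}
Put $b_m=-(I-D_s)\beta+c_m$ and $r_m=(K_m-D_s)(D_s\eta+c_m)$. Also put $\Gamma=\Gamma(w)=\sum_mw_mD_s$ and $V=V(w)=\|\Gamma\|_{\rm F}^2$. Then
\[
v(w)=b(w)+\Gamma\eta+r(w).
\]
Here $\Gamma$ is nonrandom, $b(w)$ depends only on $\mathbb X^*$, and $r_m$ lies in the range of $D_s$. Writing $v=v(w)$, we have $\cE(w)=\|v\|^2$ and
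\begin{equation}\label{ident}
L(w)=\|\boldsymbol\delta\|^2-2\rho^\T v+v^\T Av,\qquad
\|\mathbf Y-\mathbf X\wh\theta(w)\|^2=\|\mathbf e\|^2-2\zeta^\T v+v^\T Av .
\end{equation}

\subsection{Maximal Inequalities}

We use two standard facts; see \citet{vershynin2018}. First, let $g_1,\dots,g_\nu$ be centered Gaussian vectors with covariances at most $I$ and arbitrary dependence. Let $\sN_1,\dots,\sN_\nu$ be seminorms with $\sN_k(t)\le a\|t\|$. Jensen's inequality, Gaussian concentration and a union bound give, for $p\ge1$,
\begin{equation}\label{gauss}
\E\sN_k(g_k)^p\le\E\sN_k(g)^p,\qquad
\E\max_k\sN_k(g_k)^2\lesssim\max_k\E\sN_k(g)^2+a^2(1+\log\nu).
\end{equation}
Second, let $(y_i,z_i)$ be independent pairs of centered random vectors, and let $(y_i')$ be a copy of $(y_i)$ independent of them. For any bounded family of bilinear forms $\mathsf B$,
\begin{equation}\label{decouple}
\E\sup_{\mathsf B}\Big|\sum_{i\ne i'}\mathsf B(y_i,z_{i'})\Big|^2\le16\,\E\sup_{\mathsf B}\Big|\mathsf B\Big(\sum_iy_i',\sum_iz_i\Big)\Big|^2 .
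\end{equation}
Indeed, the sum on the left is four times the average of $\mathsf B(\sum_{i\in\mathcal I}y_i,\sum_{i\notin\mathcal I}z_i)$ over all index sets $\mathcal I$. For each $\mathcal I$ the two arguments are independent, and Jensen's inequality restores the missing terms.

\begin{lem}\label{l1}
Let $\sN$ be a nonrandom seminorm with $\sN(t)\le a\|t\|$.
\begin{itemize}
\item[(a)] If $\phi=\epsilon$ or $\E\phi^8\lesssim1$, then $\E\sN(Z(\phi))^p\lesssim\E\sN(g)^p$ for $p=2,4$.
\item[(b)] $\E\max_j\sN(Z(f_j))^2\lesssim\E\sN(g)^2+a^2h$.
\end{itemize}
Both bounds also hold for $\wt Z$. If $\sN$ is allowed to depend on $\mathbb X^*$, then $\sN(\eta)^2\lesssim_p\E_g\sN(g)^2$.
\end{lem}

\begin{proof}
Let $\Omega_\phi=\Pn\phi^2xx^\T$. For $\phi$ as in (a), $\|\E\Omega_\phi\|\lesssim1$ and
\begin{equation}\label{Omega}
\E\|\Omega_\phi-\E\Omega_\phi\|_{\rm F}^2\le\E(\phi^4\|x\|^4)/n\lesssim q^2/n\lesssim1 .
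\end{equation}
Hence $\E\|\Omega_\phi\|^2\lesssim1$. Symmetrize, and replace the random signs by Gaussian multipliers using Jensen's inequality. Given the data, the resulting vector is Gaussian with covariance $\Omega_\phi$, so \eqref{gauss} proves (a).

For (b), symmetrize all $j$ together. Each conditional covariance is at most $\|\Omega_F\|I$, where $F=\max_j|f_j|$, and \eqref{gauss} applies again. The proof for $\wt Z$ is the same, because $n\lesssim N$. For the last claim, symmetrize conditionally on $\mathbb X^*$ and use $\E(\|\Omega_\epsilon\|\mid\mathbb X^*)=O_p(1)$.
\end{proof}

The next lemma is a form of a classical maximal inequality \citep[cf.][]{moricz1976}.

\begin{lem}\label{l2}
Let $\mathcal D$ be a finite set of orthogonal projections with nested ranges. Let $\Xi$ be a random seminorm with $\E\Xi(t)^4\le\|t\|^4$ for all $t$. Then $\E\max_{D\in\mathcal D}\Xi(Dy)^4\lesssim\|y\|^4$ for every fixed $y$.
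\end{lem}

\begin{proof}
Take $\|y\|=1$. Since $\|Dy-D'y\|^2=\big|\|Dy\|^2-\|D'y\|^2\big|$, the set $\{Dy\}$ contains a $2^{-i/2}$-net with at most $2^i$ points, for each $i\ge0$. Join each point of the $i$th net to a nearest point of the previous one. The maximum of $\Xi$ over these increments has $L_4$ norm at most $2^{i/4}2^{-(i-1)/2}$, which is summable in $i$.
\end{proof}

We now partition the models into $O(J)$ blocks $\mathcal B_\ell$. If the models are not nested, the blocks are singletons. If they are nested, we group them by the values of $\lfloor\log_2k_s\rfloor$ and $\lfloor\log_2(1+B_s)\rfloor$. Both are monotone along the chain and take $O(\log n)$ values. The same two scales, size and bias, appear in the bound of \citet{pengliyang}.

Let $\bar D_\ell$ be the largest projection in block $\ell$ and $\bar k_\ell$ its rank. Let $W_\ell$ be the total weight of the strategies whose model lies in $\mathcal B_\ell$. We always have $\tr(D_sD_{s'})\ge0$, and this trace equals $\min(k_s,k_{s'})$ for nested models. Hence $\sum_\ell W_\ell^2(\bar k_\ell+h)\le2V+h$. By the Cauchy--Schwarz inequality over blocks, for any random variables $y_m$,
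\begin{equation}\label{block}
\E\max_{m:s\in\mathcal B_\ell}y_m^2\lesssim h(\bar k_\ell+h)\ \text{ for all }\ell
\quad\Longrightarrow\quad
\E\sup_w\frac{(\sum_mw_m|y_m|)^2}{V+H}\lesssim H .
\end{equation}

Let $\mathcal Y_s$ be the set of linear combinations of $\eta$ and of the vectors $Z(\phi),\wt Z(\phi)$ for $\phi\in\{\mu,\pi_s,f_1,\dots,f_{S_3}\}$, with absolute coefficients summing to at most $5$. Both $c_m$ and $D_s\eta+c_m$ lie in $D_s\mathcal Y_s$, for every $\lambda\in[0,1]$.

\begin{lem}\label{l3}
\begin{itemize}
\item[(a)] $\E\max_{s\in\mathcal B_\ell}\max_{y\in\mathcal Y_s}(g^\T D_sy)^2\lesssim h(\bar k_\ell+h)$ and $\E\max_{s\in\mathcal B_\ell}(g^\T D_sg')^2\lesssim\bar k_\ell$.
\item[(b)] $\max_s\max_{y\in\mathcal Y_s}\|y\|^2=O_p(q+h)$.
\item[(c)] If the models are nested, then uniformly over $a_m\ge0$ and $y_m\in\mathcal Y_s$,
\[
\Big\|\sum_ma_mD_sy_m\Big\|^2\lesssim_p\sum_{m,m'}a_ma_{m'}\{\min(k_s,k_{s'})+h\}.
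\]
\end{itemize}
\end{lem}

\begin{proof}
To bound a seminorm on $\mathcal Y_s$ it suffices to bound it on the generators. We treat $Z$; the argument for $\wt Z$ is identical.

(a) Put $\sN_\ell(y)=\max_{s\in\mathcal B_\ell}|g^\T D_sy|$. For fixed $y$, Lemma \ref{l2} gives $\E\sN_\ell(y)^4\lesssim\|\bar D_\ell y\|^4$. This proves the second claim. With Lemma \ref{l1}(a), it also handles $\eta$ and $Z(\mu)$. As a function of $g$, $\sN_\ell(y)$ is a seminorm with Lipschitz constant at most $\|\bar D_\ell y\|$. So \eqref{gauss} and Lemma \ref{l1}(b) give
\[
\E\max_j\sN_\ell(Z(f_j))^2\lesssim h\,\E\max_j\|\bar D_\ell Z(f_j)\|^2\lesssim h(\bar k_\ell+h).
\]
Finally, $\Xi(t)=\sN_\ell(Z(x^\T t))$ is a random seminorm, and $\E\Xi(t)^4\lesssim\bar k_\ell^2\|t\|^4$ by Lemma \ref{l1}(a). Lemma \ref{l2} with $y=\vartheta$ therefore handles the vectors $Z(\pi_s)$.

(b) Apply Lemma \ref{l1} to the Euclidean norm for $\eta$, $Z(\mu)$ and $Z(f_j)$. The remaining vector $Z(\pi_s)=(A-I)D_s\beta$ has norm at most $\alpha\|\beta\|=O_p(\sqrt q)$.

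(c) Let $\sN(t)=\max_s\|D_st\|/\sqrt{k_s+h}$, so that $\sN(t)\le h^{-1/2}\|t\|$. The $k_s$ are distinct positive integers, and $\Pr\{\|D_sg\|>(1+t)\sqrt{k_s}\}\le\exp(-t^2k_s/2)$. Hence $\E\sN(g)^4\lesssim1$. Lemma \ref{l1}, and Lemma \ref{l2} with $\Xi(t)=\sN(Z(x^\T t))$, now give $\max_s\max_{y\in\mathcal Y_s}\sN(y)=O_p(1)$. If $k_s\le k_{s'}$, then
\[
|(D_sy)^\T D_{s'}y'|=|(D_sy)^\T D_sy'|\le\sN(y)\sN(y')(k_s+h).
\]
Expanding the square proves the claim.
\end{proof}

By \eqref{K} and part (b),
\begin{equation}\label{rem}
\max_m\|r_m\|\le2\alpha\big(\|\eta\|+\max_m\|c_m\|\big)\lesssim_p\sqrt{q(q+h)/n}\lesssim\sqrt h .
\end{equation}
For nested models, part (c) gives $\|c(w)\|^2\lesssim_pV+h$, and therefore
\begin{equation}\label{nocancel}
\|(I-\Gamma)\beta\|^2\lesssim_p\|b(w)\|^2+V+h .
\end{equation}

\section{A Uniform Bound over the Simplex}

Define $T(w)=\|b(w)\|^2+V(w)+H$ and $U(w)=\eta^\T v(w)-\sigma^2\tr P(w)$.

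\begin{lem}\label{l4}
Uniformly in $w\in\mathcal W$,
\[
T(w)\lesssim_p\|v(w)\|^2+H\qquad\text{and}\qquad|U(w)|\lesssim_p\sqrt{HT(w)} .
\]
The same holds with $H'$ in place of $H$, including in the definition of $T$.
\end{lem}

\begin{proof}
{\it Step 1: three basic estimates.} Let $\sN_b(t)=\sup_w|t^\T b(w)|/\sqrt{T(w)}$. This seminorm depends only on $\mathbb X^*$, and $\sN_b(t)\le\|t\|$. We claim that
\begin{equation}\label{three}
\E_g\sN_b(g)^2=O_p(H),\qquad
\E\sup_w\frac{(g^\T\Gamma g')^2}{V+H}\lesssim H,\qquad
|\eta^\T r(w)|\lesssim_p\sqrt{HT(w)} .
\end{equation}
The second estimate follows from Lemma \ref{l3}(a) and \eqref{block}. For the third, \eqref{rem} gives $|\eta^\T r_m|\lesssim_p\sqrt h\,\|D_s\eta\|$, and \eqref{block} applies because $\E\|\bar D_\ell\eta\|^2=\sigma^2\bar k_\ell$.

For the first, let $\sN_c(t)=\sup_w|t^\T c(w)|/\sqrt{V+H}$. Then $\E\sN_c(g)^2\lesssim H$, by Lemma \ref{l3}(a) and \eqref{block}. Suppose that the models are not nested. Let $D$ project onto the span of the $S_1$ vectors $(I-D_s)\beta$. Since $(I-D)b(w)=(I-D)c(w)$,
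\[
\sN_b(g)\le\|Dg\|+\sN_c((I-D)g).
\]
The estimate follows from $\E\|Dg\|^2\le S_1$ and \eqref{gauss}.

Now suppose that the models are nested, and put $\bar B_\ell=1+\max_{s\in\mathcal B_\ell}B_s$. Then
\[
1+\|(I-\Gamma)\beta\|^2=\sum_{m,m'}w_mw_{m'}\{1+\min(B_s,B_{s'})\}\ge\tfrac12\sum_\ell W_\ell^2\bar B_\ell .
\]
Lemma \ref{l2}, applied to the projections $I-D_s$, gives $\E\max_{s\in\mathcal B_\ell}\{g^\T(I-D_s)\beta\}^2\lesssim\bar B_\ell$. By the Cauchy--Schwarz inequality over blocks,
\begin{equation}\label{N0}
\E\sN_0(g)^2\lesssim J,\qquad\text{where}\quad\sN_0(t)=\sup_w\frac{|t^\T(I-\Gamma)\beta|}{\{1+\|(I-\Gamma)\beta\|^2\}^{1/2}} .
\end{equation}
By \eqref{nocancel}, $\sN_b\le O_p(1)\sN_0+\sN_c$, with a factor depending only on $\mathbb X^*$. This proves \eqref{three}.

For $H'$, note that $b_m$ is affine in $\lambda$. So $b(w)$ lies in the convex hull of $2S_1S_3$ vectors, whose largest squared norm is $O_p(\bar R+h)$ by Lemma \ref{l3}(b). Thus $\E_g\sup_w\{g^\T b(w)\}^2=O_p(H'^2)$. Similarly, $\E\max_s(g^\T D_sg')^2\lesssim q\bar h\le H'^2$ and $|\eta^\T r(w)|\lesssim_p\sqrt{qh}\le H'$. Since $T(w)\ge V+H'\ge H'$, \eqref{three} holds for $H'$. The remaining steps use only \eqref{three} and $h+\log S_1\lesssim H$, which holds for both thresholds.

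{\it Step 2: the matrices $\Gamma^2$.} We use a self-bounding argument in the spirit of \citet{krahmer2014}. Put
\[
a=\E\sup_w\frac{(g^\T\Gamma^2g')^2}{V+H}<\infty,\qquad\kappa^2=\sup_w\frac{\|\Gamma g'\|^2}{V+H}.
\]
By convexity, $|g^\T\Gamma^2g'|\le\max_s|(D_sg)^\T\Gamma g'|$. Given $g'$, the seminorm $t\mapsto\sup_w|t^\T\Gamma g'|/\sqrt{V+H}$ has Lipschitz constant $\kappa$. So \eqref{gauss} and \eqref{three} yield $a\lesssim H+H\,\E\kappa^2$. On the other hand,
\[
\|\Gamma g'\|^2-V=\E_g\{(g'-g)^\T\Gamma^2(g'+g)\},
\]
and the vectors $(g'\pm g)/\sqrt2$ are independent and standard Gaussian. Hence $\E\kappa^2\le1+2\sqrt{a/H}$. Together these give $a\lesssim H+\sqrt{aH}$, so $a\lesssim H$.

{\it Step 3: return to the errors.} The linear terms satisfy
\[
|\eta^\T b(w)|+|\eta^\T\Gamma b(w)|\le\big\{\sN_b(\eta)+\max_s\sN_b(D_s\eta)\big\}\sqrt{T(w)}\lesssim_p\sqrt{HT(w)},
\]
by the last claim of Lemma \ref{l1}, \eqref{gauss} and \eqref{three}. For $k=1,2$, write
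\[
\eta^\T\Gamma^k\eta-\sigma^2\tr\Gamma^k=\tr\{\Gamma^k(\Omega_\epsilon-\sigma^2I)\}+\frac1n\sum_{i\ne i'}\epsilon_i\epsilon_{i'}x_i^\T\Gamma^kx_{i'} .
\]
The first term is $\lesssim_p\sqrt V$ in absolute value, by \eqref{Omega} and $\|\Gamma^k\|_{\rm F}^2\le V$. For the second, apply \eqref{decouple} to the nonrandom forms $\Gamma^k/\sqrt{V+H}$. Then apply Lemma \ref{l1}(a) to each of the two independent arguments in turn. This leaves the Gaussian suprema bounded in Steps 1 and 2. Therefore
\[
|\eta^\T\Gamma^k\eta-\sigma^2\tr\Gamma^k|\lesssim_p\sqrt{HT(w)},\qquad k=1,2 .
\]

{\it Step 4: conclusion.} By Step 3,
\[
\big|\,\|b(w)+\Gamma\eta\|^2-\|b(w)\|^2-\sigma^2V\big|\lesssim_p\sqrt{HT(w)} .
\]
With \eqref{rem}, this gives $T(w)\lesssim_p\|v(w)\|^2+H+\sqrt{HT(w)}$, which implies the first claim. Next, $\tr\Gamma\le\sqrt{qV}$, so \eqref{K} gives $|\tr P(w)-\tr\Gamma|\lesssim\alpha\sqrt{qV}\lesssim_p\sqrt V$. The second claim now follows from Step 3 and \eqref{three}.
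\end{proof}

\section{Proofs for Section \ref{sec:opt}}

The proofs of Theorems \ref{t1} and \ref{t2} apply without change to $H'$.

\begin{proof}[Proof of Theorem \ref{t1}]
Since $\E(\|x\|^4\delta^4)\lesssim q^2$, Chebyshev's inequality and \eqref{maxx} give
\[
\E\|\rho\|^2=\E(\|x\|^2\delta^2)=\Pn(\|x\|^2\delta^2)+O_p(q/\sqrt n)\le o_p(1)\|\boldsymbol\delta\|^2+O_p(1).
\]
By Markov's inequality, $\|\rho\|^2$ obeys a bound of the same form. From \eqref{ident}, $L(w)\ge\|\boldsymbol\delta\|^2+\|v(w)\|^2/4-4\|\rho\|^2$. Using Lemma \ref{l4} for the second bound, we obtain
\begin{equation}\label{coerce}
\|\boldsymbol\delta\|^2+\|v(w)\|^2\lesssim_pL(w)+1,\qquad T(w)\lesssim_pL(w)+H .
\end{equation}

By \eqref{ident}, $C(w)=L(w)-2U(w)$ up to a term free of $w$. Let $w^*$ minimize $L$. Then $C(\wt w)\le C(w^*)$, Lemma \ref{l4} and \eqref{coerce} give
\[
L(\wt w)-L^*\le2|U(\wt w)|+2|U(w^*)|\lesssim_p\sqrt H\,\big\{\sqrt{L(\wt w)+H}+\sqrt{L^*+H}\big\}.
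\]
Dividing by the term in braces gives $\sqrt{L(\wt w)+H}-\sqrt{L^*+H}\lesssim_p\sqrt H$, which proves \eqref{t1a}.

Next let $P_0$ project onto the columns of $\mathbf X$, and put $L_0=\|(I-P_0)\boldsymbol\mu\|^2$. Then $L_0\le\min(L^*,\|\boldsymbol\delta\|^2)=O_p(n)$, and
\[
(n-q)\wh\sigma^2=\|\boldsymbol\epsilon\|^2-\|P_0\boldsymbol\epsilon\|^2+2\boldsymbol\epsilon^\T(I-P_0)\boldsymbol\mu+L_0=(n-q)\sigma^2+O_p(\sqrt n)+L_0 .
\]
Hence
\begin{equation}\label{var}
\sqrt q\,|\wh\sigma^2-\sigma^2|\lesssim_p\sqrt{q/n}\,(1+\sqrt{L_0}).
\end{equation}
Because $\tr P(w)\lesssim\sqrt{qT(w)}$, the argument for $C$ applies to $\wh C$ with the factor $\sqrt H$ replaced by $\sqrt H+\sqrt{qL^*/n}$. This proves \eqref{t1b}.

Finally, $\eta$ has conditional covariance $\sigma^2A$. Together with the first inequality in \eqref{rem}, this gives $\E\{\|v(w)\|^2\mid\mathbb X^*\}\lesssim_pT(w)$ for fixed $w$, with a factor free of $w$. Therefore
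\[
R(w)\lesssim_p\|\boldsymbol\delta\|^2+T(w)\lesssim_pL(w)+H,
\]
and $\xi\lesssim_pL^*+H$. So $H/\xi\pto0$ implies $H/L^*\pto0$, and both ratios tend to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
A strategy using the largest model has $R_m\ge\sigma^2\tr\{(AK_m)^2\}\ge\sigma^2q/9$. For a fixed strategy whose model maximizes $B_s$, \eqref{vm}, \eqref{coerce} and the conditional Markov inequality give $B_s\le\|v_m\|^2\lesssim_pR_m+1$. Thus $\bar R\lesssim_p\max_mR_m$. Condition \eqref{old} implies $M^{1/G}\max_mR_m=o_p(\xi^2)$ and $M^{2/G}=o_p(\xi)$. Since $\bar h\lesssim M^{1/G}$, we get $H'^2=o_p(\xi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $\|\boldsymbol\delta\|^2\lesssim_pn\Delta^2$, we have $L(w)\le2\|\boldsymbol\delta\|^2+3\|v(w)\|^2\lesssim_p\Lo(w)$. We showed above that $H/L^*\pto0$, so $H/\Lo^*\pto0$. By \eqref{ident}, up to a term free of $w$,
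\[
\wh C(w)-\Lo(w)=-2U(w)-2\rho^\T v+v^\T(A-I)v+2(\wh\sigma^2-\sigma^2)\tr P(w).
\]
Each term on the right is $o_p(1)\Lo(w)$, uniformly in $w$. For the first, use Lemma \ref{l4}. For the second, use
\[
\E\|\rho\|^2\le\Delta\{\E(\|x\|^4\delta^2)\}^{1/2}\lesssim q\Delta\lesssim\sqrt{n\Delta^2}\le\sqrt{\Lo^*}.
\]
For the third, use $\alpha\pto0$. For the fourth, use \eqref{var}, Lemma \ref{l4} and $L_0\lesssim_p\Lo^*$. It follows that $\Lo(\wh w)/\Lo^*\pto1$. For $\wt w$ the fourth term is absent.

For the last claim, write $\Lo(\wh w)=\Lo^*+\{1-\Lo^*/\Lo(\wh w)\}\Lo(\wh w)$. We have $\E\Lo^*\le\inf_w\E\Lo(w)$. The factor in braces lies in $[0,1]$ and is $o_p(1)$, so uniform integrability finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{t3}}

{\it Step 1: construction.} Take $N=n$. Let $x\sim\mathcal N(0,I_q)$, $\epsilon\sim\mathcal N(0,1)$ and the random signs $z,f_1,\dots,f_{S_3}$ be independent. The signs can be the binary digits of one further observed covariate. Put $\mu=\Delta z$, where $n\Delta^2=\tau H$. Model 1 uses only the first regressor.

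In case (a), the other models use disjoint sets of $k$ further regressors, and $\mathcal S$ denotes the set of these models. Since $S_1^2H=o(\sqrt n)$, we can choose $k$ with $k/(S_1H)\to\infty$ and $S_1k=o(\sqrt n)$.

In case (b), let $k=\lceil n^{1/3}\rceil$. Let $\mathcal S$ consist of the models that use the first $2^ik$ regressors, for $1\le i\le\min\{S_1-1,(\log_2n)/10\}$. Obtain any remaining models by adding one regressor at a time to the largest of these.

In both cases $|\mathcal S|$ is of order $J$, $H\le q=o(\sqrt n)$ for large $n$, and Conditions \ref{c1}--\ref{c3} hold. The numbers $a_s=\sqrt{h/k_s}$ satisfy $\sum_{s\in\mathcal S}a_s\to0$. If $w$ gives no weight to model 1, then $V(w)\ge k/S_1$ in case (a) and $V(w)\ge k$ in case (b). Both lower bounds are of larger order than $H$.

Here $\beta=0$, $\|\boldsymbol\delta\|^2=\tau H$ and $\E\|\rho\|^2=q\Delta^2\to0$. So, uniformly in $w$,
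\begin{equation}\label{Lex}
L(w)=\tau H+\{1+o_p(1)\}\|v(w)\|^2+o_p(1),\qquad\Lo(w)=\tau H+\|v(w)\|^2 .
\end{equation}
By \eqref{rem}, $\max_m\|r_m\|=o_p(1)$. Least squares in model 1 has $\|v_m\|=O_p(1)$ and $R_m\le\tau H+1$. Also $\xi\ge L_0=\tau H-\rho^\T A^{-1}\rho$. Thus $\xi$, $L^*$ and $\Lo^*$ all equal $\tau H+O_p(1)$. It remains to show that $\wh v=v(\wh w)$ satisfies $\|\wh v\|^2\gtrsim H$ with probability bounded away from zero.

{\it Step 2: some algorithms fit by chance.} Put $d_j=\wt Z(f_j)-Z(f_j)$ and
\[
\Theta_s=(hk_s)^{-1/2}\Big(\|D_s\zeta\|^2-k_s+\max_j\zeta^\T D_sd_j\Big)_+ .
\]
We claim that $\E\Theta_s^2\lesssim1$ and $\E\Theta_s\gtrsim1$. The variable $\|D_s\zeta\|^2$ is the product of $\Pn Y^2$ and an independent $\chi^2_{k_s}$ variable. Its mean is $k_s(1+\Delta^2)=k_s+o(1)$ and its variance is $O(k_s)$. By H\"older's inequality, $\E\|D_s\zeta\|\gtrsim\sqrt{k_s}$.

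Given everything except the signs $f_{ji}$, each $\zeta^\T D_sd_j$ is sub-Gaussian with variance proxy at most $(\|A\|+\|\wt A\|)\|D_s\zeta\|^2$. This proxy has expectation $O(k_s)$, so $\E\Theta_s^2\lesssim1$.

For the lower bound, put $\gamma_j=\zeta^\T D_s\wt Z(f_j)/\|D_s\zeta\|$. By rotation invariance, $(\gamma_j)$ is independent of the labeled sample. Apply Jensen's inequality first over the labeled signs $f_{ji}$, which removes $Z(f_j)$, and then over $\zeta$. Since $\E\|D_s\zeta\|^2\ge k_s$, we get
\[
\sqrt{hk_s}\,\E\Theta_s\ge\E\|D_s\zeta\|\cdot\E\big(\max_j\gamma_j\big)_+ .
\]
Given the unlabeled signs, the $\gamma_j$ are jointly Gaussian with unit variances and correlations $\PN f_jf_{j'}$. By Hoeffding's inequality, all correlations for $j\ne j'$ are at most $1/2$ with probability at least $1-S_3^2\exp(-n/8)\to1$. Sudakov's minoration then gives $\E(\max_j\gamma_j)_+\gtrsim\sqrt h$; the case $S_3=1$ is immediate. This proves the claim.

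By the Paley--Zygmund inequality, there is $c_1>0$ such that, for large $n$,
\begin{equation}\label{PZ}
\Pr\Big(h\sum_{s\in\mathcal S}\Theta_s\ge c_1H\Big)\ge c_1 .
\end{equation}

{\it Step 3: PUMA follows these algorithms.} By \eqref{ident},
\[
\wh C(w)=\|\mathbf Y\|^2+v(w)^\T Av(w)-2\omega(w),\qquad\omega_m=\zeta^\T v_m-\wh\sigma^2\tr P^{(m)} .
\]
For $s\in\mathcal S$, let $m(s)=(s,1,j)$, where $j$ attains the maximum in $\Theta_s$. Then $v_{m(s)}=D_s(\zeta+d_j)+r_{m(s)}$. Let $\sum'$ denote summation over the $s\in\mathcal S$ with $\Theta_s>0$.

The quantities $\max_m\|r_m\|$, $\alpha\sqrt q$ and, by \eqref{var}, $\sqrt q|\wh\sigma^2-1|$ are all $o_p(1)$. So whenever $\Theta_s>0$,
\[
\omega_{m(s)}=\sqrt{hk_s}\,\Theta_s+o_p(1)\big(\|D_s\zeta\|+\sqrt{k_s}\big),
\]
uniformly in $s$. This gives the first of the two relations
\begin{equation}\label{test}
\sum\nolimits'a_s\omega_{m(s)}=h\sum_{s\in\mathcal S}\Theta_s+o_p(H),\qquad
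\Big\|\sum\nolimits'a_sv_{m(s)}\Big\|^2=O_p(H).
\end{equation}
In case (a), the second follows from the orthogonality of the ranges of the $D_s$, since $\E\max_j\|D_s(\zeta+d_j)\|^2\lesssim k_s$ by Lemma \ref{l1}. In case (b), it follows from Lemma \ref{l3}(c), since
\[
\sum_{s,s'\in\mathcal S}a_sa_{s'}\min(k_s,k_{s'})=h\sum_{i,i'}2^{-|i-i'|/2}\lesssim H .
\]

If $\wh w$ gives no weight to model 1, then Step 1 and Lemma \ref{l4} give $\|\wh v\|^2\ge H$, outside an event of vanishing probability. Otherwise $\wh w_{m_0}>0$ for some strategy $m_0$ that uses model 1. Moving weight from $m_0$ to any $m$ cannot lower $\wh C$, so
\[
v_m^\T A\wh v-\omega_m\ge v_{m_0}^\T A\wh v-\omega_{m_0}.
\]
By Lemma \ref{l1} with $\sN(t)=\|D_1t\|$, we have $\|v_{m_0}\|+|\omega_{m_0}|=O_p(\sqrt h)$ uniformly over such $m_0$. Take $m=m(s)$, multiply by $a_s$ and sum. Using \eqref{test} and $\sum_{s\in\mathcal S}a_s\to0$, we find
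\[
h\sum_{s\in\mathcal S}\Theta_s\le O_p(\sqrt H)\,\|\wh v\|+o_p(H).
\]
With \eqref{PZ}, the two cases give $\liminf\Pr(\|\wh v\|^2\ge c_2H)>0$ for some $c_2>0$. The theorem follows from \eqref{Lex}. For $\wt w$, replace $\wh\sigma^2$ by $1$ throughout. \qed

\section{Proofs for Section \ref{sec:excess}}

\begin{proof}[Proof of Proposition \ref{p2}]
Here $\beta=0$ and $\E\|\wt Z(f_1)\|^2=q\Delta^2n/N=o(q)$. Put $\bar\lambda=\sum_mw_m\lambda_m$. By \eqref{vm} and \eqref{rem}, uniformly in $w$,
\[
\|v(w)-\eta-(1-\bar\lambda)\rho\|=o_p(\sqrt q).
\]
Given $(\epsilon_i,z_i)_{i\le n}$, the $q$ coordinate pairs of $(\eta,\rho)$ are independent and identically distributed Gaussian vectors. Their covariance tends in probability to ${\rm diag}(\sigma^2,\Delta^2)$. Also $\tr P(w)=q+o_p(q)$ and $\wh\sigma^2=O_p(1)$. Hence, uniformly in $w$,
\[
\cE(w)/q=\sigma^2+(1-\bar\lambda)^2\Delta^2+o_p(1),
\]
and, up to a term free of $w$,
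\[
\wh C(w)/q=\|v(w)-\zeta\|^2/q+o_p(1)=\bar\lambda^2\Delta^2+o_p(1).
\]
The same expansion holds for $C$. So the selected $\bar\lambda$ tends to zero, while $\cE^*/q\pto\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The main task is to show that
\begin{equation}\label{goal}
|\zeta^\T v(w)-\wh p(w)|\lesssim_p\sqrt{HT(w)} .
\end{equation}
Put $\phi_m=Y-\lambda f_j-(1-\lambda)\pi_s$. By \eqref{vm},
\[
\zeta^\T v_m=-\zeta^\T(I-D_s)\beta+\lambda\zeta^\T D_s\wt Z(f_j-\pi_s)+\zeta^\T r_m+\zeta^\T D_sZ(\phi_m).
\]
By the triangle inequality, Lemma \ref{l1}(a) applies to $\zeta=\eta+\rho$.

{\it Step 1: the first three terms.} The weighted sum of each is $\lesssim_p\sqrt{HT(w)}$ in absolute value. For the first, $\sN_0(\zeta)=O_p(\sqrt J)$ by \eqref{N0}, and we use \eqref{nocancel}. For the second, $\zeta$ is independent of the unlabeled sample. So Lemma \ref{l1}(a) lets us replace it by $g$, and Lemma \ref{l3}(a) and \eqref{block} apply. For the third, $|\zeta^\T r_m|\lesssim_p\sqrt h\,\|D_s\zeta\|$, and \eqref{block} applies.

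{\it Step 2: the fourth term.} This term is a double sum over labeled units. Apply \eqref{decouple} to its off-diagonal part, with $y_i=x_ie_i/\sqrt n$ and with $z_i$ the collection of the centered vectors $x_i\phi_{mi}/\sqrt n$ over all $m$. With Lemmas \ref{l1}(a) and \ref{l3}(a), the maximum of the off-diagonal part over block $\ell$ has second moment
\[
\lesssim\E\max_{m:s\in\mathcal B_\ell}\{g^\T D_sZ(\phi_m)\}^2\lesssim h(\bar k_\ell+h).
\]
So \eqref{block} applies to it. The diagonal part equals
\[
p_m-n^{-1/2}\zeta^\T D_s\E(x\phi_m),\qquad p_m=\Pn\big(e\,\phi_m\|D_sx\|^2\big).
\]
Its second term is $O_p(\sqrt{q/n})$ uniformly in $m$, because $\|\E x\phi_m\|^2\le\E\phi_m^2\lesssim1$.

{\it Step 3: estimation of $p_m$.} By \eqref{K}, $\wh p_m=\Pn(\wh e\,\wh\phi_m\,x^\T K_mx)$, where $\wh e=e-x^\T u$, $\wh\phi_m=\phi_m-x^\T u_m$, and
\[
u=n^{-1/2}A^{-1}\zeta,\qquad u_m=n^{-1/2}(1-\lambda)K_m(D_s\eta+c_m).
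\]
We have $\|u\|=O_p(q^{-1/2})$. By Lemma \ref{l3}(b), $\max_m\|u_m\|\lesssim_p\sqrt{(q+h)/n}\lesssim\sqrt{h/q}$. Define
\[
\Phi=|e|+|Y|+\max_j|f_j|+\max_s|\pi_s|+\|x\|/\sqrt q,\qquad
\Upsilon_\ell^2=\Pn\big(\Phi^2\|\bar D_\ell x\|^4\big).
\]
Lemma \ref{l2} with $\Xi(t)=|x^\T t|$ bounds the fourth moment of $\max_s|\pi_s|$. Hence $\E\Phi^4\lesssim1$ and $\E\Upsilon_\ell^2\lesssim\bar k_\ell^2$. Moreover $|\phi_m|\le\Phi$ and $|\wh e|\lesssim_p\Phi$, uniformly over the units.

Now $\wh e\,\wh\phi_m-e\phi_m=-\wh e\,x^\T u_m-\phi_mx^\T u$. For $s\in\mathcal B_\ell$, \eqref{K} and the Cauchy--Schwarz inequality give
\begin{align*}
|\wh p_m-p_m|&\le2\,\Pn\big\{\big(\alpha|e\phi_m|+|\wh e\,x^\T u_m|+|\phi_mx^\T u|\big)\|\bar D_\ell x\|^2\big\}\\
&\lesssim_p(\alpha+\|u_m\|+\|u\|)\Upsilon_\ell\lesssim_p\sqrt{h/q}\;\Upsilon_\ell .
\end{align*}
Since $\E(h\Upsilon_\ell^2/q)\lesssim h\bar k_\ell$, one more use of \eqref{block} proves \eqref{goal}.

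{\it Step 4: conclusion.} By \eqref{ident}, \eqref{goal} and Lemma \ref{l4},
\[
\big|C^\dagger(w)-\|\mathbf e\|^2-\cE(w)\big|\le\alpha\,\cE(w)+O_p(\sqrt H)\sqrt{\cE(w)+H}.
\]
Put $t_1=\sqrt{\cE(w^\dagger)+H}$ and $t_0=\sqrt{\cE^*+H}$. Since $w^\dagger$ minimizes $C^\dagger$,
\[
t_1^2-t_0^2\le\alpha(t_1^2+t_0^2)+O_p(\sqrt H)(t_1+t_0).
\]
Hence $t_1-t_0\le\alpha(t_1+t_0)+O_p(\sqrt H)$, which gives the first claim.

For the second claim, fix $w$ and let $s$ be a median model under $w$. The models containing $s$ have total weight at least $1/2$, so $V\ge k_s/4$. The models contained in $s$ also have total weight at least $1/2$, so $\|(I-\Gamma)\beta\|^2\ge B_s/4$. By \eqref{nocancel} and Lemma \ref{l4}, $\min_s(k_s+B_s)\lesssim_p\cE^*+H$. The assumption therefore gives $H/\cE^*\pto0$, and the ratio tends to one.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et al.(2023a)]{ppi} Angelopoulos, A.N., Bates, S., Fannjiang, C., Jordan, M.I., Zrnic, T., 2023a. Prediction-powered inference. Science 382, 669--674.

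\bibitem[Angelopoulos et al.(2023b)]{ppipp} Angelopoulos, A.N., Duchi, J.C., Zrnic, T., 2023b. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Azriel et al.(2022)]{azriel2022} Azriel, D., Brown, L.D., Sklar, M., Berk, R., Buja, A., Zhao, L., 2022. Semi-supervised linear regression. J. Amer. Statist. Assoc. 117, 2238--2251.

\bibitem[Bellec(2018)]{bellec2018} Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Ann. Statist. 46, 30--59.

\bibitem[Bellec and Yang(2020)]{bellecyang} Bellec, P.C., Yang, D., 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. Proceedings of the 37th International Conference on Machine Learning.

\bibitem[Chakrabortty and Cai(2018)]{chakrabortty2018} Chakrabortty, A., Cai, T., 2018. Efficient and adaptive linear regression in semi-supervised settings. Ann. Statist. 46, 1541--1572.

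\bibitem[Hansen(2007)]{hansen2007} Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175--1189.

\bibitem[Konishi and Kitagawa(1996)]{konishi1996} Konishi, S., Kitagawa, G., 1996. Generalised information criteria in model selection. Biometrika 83, 875--890.

\bibitem[Krahmer et al.(2014)]{krahmer2014} Krahmer, F., Mendelson, S., Rauhut, H., 2014. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math. 67, 1877--1904.

\bibitem[M\'oricz(1976)]{moricz1976} M\'oricz, F., 1976. Moment inequalities and the strong laws of large numbers. Z. Wahrsch. Verw. Gebiete 35, 299--314.

\bibitem[Peng(2025)]{peng2025} Peng, J., 2025. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

\bibitem[Peng(2026)]{peng2026} Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Peng et al.(2025)]{pengliyang} Peng, J., Li, Y., Yang, Y., 2025. On optimality of Mallows model averaging. J. Amer. Statist. Assoc.; arXiv:2309.13239.

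\bibitem[Rosset and Tibshirani(2020)]{rosset2020} Rosset, S., Tibshirani, R.J., 2020. From fixed-X to random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation. J. Amer. Statist. Assoc. 115, 138--151.

\bibitem[Shan et al.(2025)]{shan2025} Shan, J., Chen, Z., Dong, Y., Wang, Y., Zhao, J., 2025. SADA: Safe and adaptive aggregation of multiple black-box predictions in semi-supervised learning. arXiv:2509.21707.

\bibitem[Su et al.(2026)]{su2026} Su, J., Zhou, Y., Huang, J., 2026. Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976.

\bibitem[Takeuchi(1976)]{takeuchi1976} Takeuchi, K., 1976. Distribution of informational statistics and a criterion of model fitting (in Japanese). Suri-Kagaku 153, 12--18.

\bibitem[Tikhomirov(2018)]{tikhomirov2018} Tikhomirov, K., 2018. Sample covariance matrices of heavy-tailed distributions. Int. Math. Res. Not.; arXiv:1606.03557.

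\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Wan et al.(2010)]{wan2010} Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. J. Econometrics 156, 277--283.

\bibitem[Xu et al.(2026)]{xu2026} Xu, F., Yan, X., Zhang, X., 2026. Prediction-powered linear regression: A balance between interpretation and prediction. arXiv:2605.08773.

\bibitem[Yuval and Rosset(2022)]{yuval2022} Yuval, O., Rosset, S., 2022. Semi-supervised empirical risk minimization: Using unlabeled data to improve prediction. Electron. J. Stat.; arXiv:2009.00606.

\bibitem[Zhang(2021)]{zhang2021} Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 37, 388--407.

\end{thebibliography}
\end{document}
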